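# A short proof of the reduced-size formulations for metric polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a simple graph with $n$ nodes and $m$ edges. Nguyen, Minoux and Nguyen (2017) proved that the $O(nm)$ triangle inequalities whose triple contains an edge of $G$ give extended formulations for the metric polytope $\operatorname{METP}(G)$ and the metric cone $\operatorname{MET}(G)$. Their proof combines a Fourier-Motzkin case analysis with a projection theorem of Barahona (1993). We give a short, self-contained proof that uses neither. One inclusion follows by applying a single inequality along a path. The other follows from an explicit shortest-path formula for all the additional variables, which also reproves Barahona's theorem. The existence of linear-size formulations for series-parallel graphs is then recovered in a few lines.

KEY WORDS: metric polyhedra, triangle inequalities, extended formulation, signed walk, sparse graph, series-parallel graph.

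## 1 Introduction

Let $G=(V,E)$ be a finite simple graph, not necessarily connected, with $n$ nodes and $m$ edges. For $x\in\mathbb R^E$ and $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$. The *metric polytope* $\operatorname{METP}(G)$ is the set of solutions of

$$x(F)-x(C\setminus F)\le |F|-1\quad\text{for every chordless cycle } C \text{ and every } F\subseteq C \text{ with } |F| \text{ odd},\tag{1}$$

$$0\le x_e\le 1\quad\text{for every } e\in E.\tag{2}$$

The *cycle inequalities* (1) are due to Barahona and Mahjoub (1986). Keeping (2) and only those with $|F|=1$ gives the *metric cone* $\operatorname{MET}(G)$. As in Nguyen et al. (2017), this "cone" is cut off by the unit cube.

The chordless cycles of the complete graph $K_n$ on $V$ are its triangles. For a triple $\{i,j,k\}$, system (1) consists of the four *triangle inequalities*

$$x_{ij}+x_{jk}+x_{ik}\le 2,\tag{3}$$

$$x_{ik}\le x_{ij}+x_{jk},\qquad x_{jk}\le x_{ij}+x_{ik},\qquad x_{ij}\le x_{ik}+x_{jk}.\tag{4}$$

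Nguyen et al. (2017) omit the bounds (2) that are implied by a triangle. Keeping them changes no polyhedron, since two inequalities of (4) add up to $x_e\ge0$, and the third one added to (3) gives $x_e\le1$.

Barahona (1993) proved that $\operatorname{METP}(K_n)$ and $\operatorname{MET}(K_n)$ project onto $\operatorname{METP}(G)$ and $\operatorname{MET}(G)$, which gives formulations with $O(n^3)$ constraints. The main theorem of Nguyen et al. (2017) says that the triples containing no edge of $G$ can be discarded. They take one inclusion from Barahona's theorem. For the other, they triangulate a cycle, select an inequality in each triangle by a parity rule, and check case by case that the chords cancel.

In Section 2, we prove both inclusions from the definitions. Attaching signs to the edges turns the four triangle inequalities into one, and the case analysis disappears. In place of Barahona's theorem, we observe that the walks of $G$ confine each additional variable to an interval. It is enough to choose, independently in each interval, the point nearest to $1/2$. Section 3 treats series-parallel graphs, and Section 4 concludes.

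## 2 The $O(nm)$ size formulations for $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$

Let $\mathcal T'$ be the set of triples of distinct nodes that contain both ends of some edge of $G$. Each consists of an edge and a third node, so $|\mathcal T'|\le m(n-2)$. Within the unit cube indexed by the edges of $K_n$, let $\operatorname{RMETP}(K_n)$ be defined by (3) and (4) for the triples of $\mathcal T'$, and $\operatorname{RMET}(K_n)$ by (4) alone for these triples. A subscript $G$ denotes projection on $\mathbb R^E$.

**Theorem 1** (Barahona (1993); Nguyen et al. (2017)). *For every finite simple graph $G$,*

$$\operatorname{RMETP}(K_n)_G=\operatorname{METP}(K_n)_G=\operatorname{METP}(G),$$

$$\operatorname{RMET}(K_n)_G=\operatorname{MET}(K_n)_G=\operatorname{MET}(G).$$

The proof uses the following notation. For any vector $x$, put

$$x_e^+=x_e,\qquad x_e^-=1-x_e.$$

A *signed walk* is a walk in $G$ with a sign $+$ or $-$ attached to each step. An edge used several times may receive different signs. The *sign* of the walk is the product of the signs of its steps. A step of sign $s$ along $e$ has length $x_e^s$, and the *length* $\ell(W)$ of a signed walk $W$ is the sum of the lengths of its steps.

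If the edges of $F$ are given the sign $-$ and those of $C\setminus F$ the sign $+$, then (1) reads $\ell(C)\ge1$. Thus (1) says that *every negative chordless cycle has length at least* $1$. Likewise, (3) and (4) for a vector $y$ are the four instances of

$$y_{ik}^{st}\le y_{ij}^s+y_{jk}^t,\qquad s,t\in\{+,-\},\tag{5}$$

where $st$ is the product of the two signs. Inequality (3) is the instance $s=t=-$.

**Lemma 1** $\operatorname{RMETP}(K_n)_G\subseteq\operatorname{METP}(G)$ *and* $\operatorname{RMET}(K_n)_G\subseteq\operatorname{MET}(G)$.

**Proof:** Let $y\in\operatorname{RMETP}(K_n)$, and measure lengths with $y$. Every signed path $P$ of sign $s$ between distinct nodes $i$ and $j$ satisfies

$$y_{ij}^s\le\ell(P).\tag{6}$$

Indeed, (6) is an equality for a single edge. By (5), it is preserved when the path is prolonged by an edge $jk\in E$, since $\{i,j,k\}\in\mathcal T'$.

Now take $C$ and $F$ as in (1), signed as above, and let $e\in F$. The path $P=C\setminus\{e\}$ is positive, so (6) gives $\ell(C)=\ell(P)+1-y_e\ge1$. If $F=\{e\}$, all steps of $P$ are positive and only (4) has been used. This proves the second inclusion too. ∎

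For the converse, we first pass from chordless cycles to closed walks by the usual splitting argument.

**Lemma 2** *If $x\in\operatorname{METP}(G)$, every negative closed walk $W$ has length at least $1$.*

**Proof:** We use induction on the number of steps. If $W$ has two steps, its length is $x_e^++x_e^-=1$. If $W$ is a chordless cycle, (1) applies. Otherwise $W$ can be cut, at nodes $u$ and $v$ that are equal or adjacent, into two walks of at least two steps each. One of them, $W_1$, is negative, and the other, $W_2$, is positive.

If $u=v$, then $\ell(W)\ge\ell(W_1)\ge1$. If $uv\in E$, close $W_1$ by a positive step along $uv$, and $W_2$ by a negative one. This gives two negative closed walks, each with fewer steps than $W$, of total length $\ell(W)+1$. Hence $\ell(W)+1\ge2$. ∎

Fix $x\in\operatorname{METP}(G)$. For $i\ne j$, let $d_{ij}^s=d_{ji}^s\in[0,\infty]$ be the infimum of the lengths of the walks of sign $s$ between $i$ and $j$. Two such walks of opposite signs form a negative closed walk, so $d_{ij}^++d_{ij}^-\ge1$ by Lemma 2. We can therefore define $y_{ij}$ as the point nearest to $1/2$ between $1-d_{ij}^-$ and $d_{ij}^+$:

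$$y_{ij}=\begin{cases}d_{ij}^+&\text{if } d_{ij}^+<1/2,\\ 1-d_{ij}^-&\text{if } d_{ij}^-<1/2,\\ 1/2&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 3** *The vector $y$ agrees with $x$ on $E$ and belongs to $\operatorname{METP}(K_n)$.*

**Proof:** By construction $0\le y_{ij}\le1$ and, for both signs $s$,

$$y_{ij}^s\le d_{ij}^s,\quad\text{with equality whenever } y_{ij}^s<1/2.\tag{8}$$

An edge $e\in E$ is itself a walk, so $y_e^s\le d_e^s\le x_e^s$ for both signs. This means that $y_e=x_e$.

In symmetric form, the triangle inequalities (5) read

$$y_{ij}^s+y_{jk}^t+y_{ik}^r\ge1\quad\text{whenever } rst=-.$$

This is clear if two of the three terms are at least $1/2$. Otherwise two of them are less than $1/2$, and by symmetry we may take these to be the first two. Then (8) and concatenation of walks give

$$y_{ij}^s+y_{jk}^t=d_{ij}^s+d_{jk}^t\ge d_{ik}^{st}\ge y_{ik}^{st}=1-y_{ik}^r.\qquad∎$$

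**Proof of Theorem 1:** Lemmas 3 and 1 give the first and last inclusions in

$$\operatorname{METP}(G)\subseteq\operatorname{METP}(K_n)_G\subseteq\operatorname{RMETP}(K_n)_G\subseteq\operatorname{METP}(G).$$

The middle one holds because the reduced system has fewer constraints.

In the same chain for the cones, only the first inclusion remains to be proved. Let $x\in\operatorname{MET}(G)$. Then $x/2\in\operatorname{METP}(G)$: inequality (1) is homogeneous for $|F|=1$, and for $|F|\ge3$ its left side is at most $|F|/2\le|F|-1$. Let $y$ be the extension (7) of $x/2$. Every negative step now has length at least $1/2$, so the second case of (7) never occurs and $y\le1/2$. Hence $2y$ lies in the unit cube, satisfies (4) on all triples, and extends $x$. ∎

We now compare this proof with earlier work. Lemma 1 uses the same triangles as Nguyen et al. (2017), namely a fan at one node of the cycle. The invariant (6) replaces their selection rule, their four cancellation cases and their count of right-hand sides. If Barahona's theorem is granted, as it is in their paper, Lemma 1 alone is the whole proof.

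Lemmas 2 and 3 remove the need for that theorem. Its textbook proof (Deza and Laurent (1997), Theorem 27.3.3; see also the adaptation in Deza and Dutour Sikirić (2017)) adds one edge at a time, and must maintain the cycle inequalities of each intermediate graph. Formula (7) fixes all the variables at once from distances in $G$, and only triangles have to be checked.

Several ingredients are borrowed. Splitting along a chord and measuring walks with the lengths $x_e$ and $1-x_e$ go back to Barahona and Mahjoub (1986), who separate the cycle inequalities by shortest paths. Lancia and Serafini (2011) turn that separation problem into a compact formulation. The idea of making each missing distance as close as possible to a middle value is the "magic" completion of Aranda et al. (2017), an iterative algorithm for integer metrics with perimeter constraints. What we add is its closed form (7) for the metric polytope, with the short verification in Lemma 3.

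## 3 Linear size formulations in series-parallel graphs

A graph is *series-parallel* if it can be built from one edge by successively duplicating and subdividing edges. Nguyen et al. (2017) obtain linear-size formulations for these graphs from a chordal supergraph, which they construct from a nested ear decomposition. The classical completion to a 2-tree (see Wald and Colbourn (1983)) can be used instead, and we include the argument.

**Theorem 2** *Let $G$ be a simple series-parallel graph with $n\ge2$ nodes. Then $\operatorname{METP}(G)$ and $\operatorname{MET}(G)$ have extended formulations with $2n-3$ variables in $[0,1]$ and, respectively, $4(n-2)$ and $3(n-2)$ triangle inequalities.*

**Proof:** Build a simple graph $H$ alongside $G$, starting from the same edge. Ignore duplications. When an edge $uv$ is subdivided by a new node $w$, add $w$, $uw$ and $vw$ to $H$, and keep $uv$. Then $H$ contains $G$, has the same nodes, and has $2n-3$ edges.

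Consider a chordless cycle of $H$, and let $w$ be its most recently created node. The neighbours of $w$ on the cycle must be the ends $u,v$ of the edge that $w$ subdivided. They are adjacent in $H$, so the cycle is the triangle $uvw$. Thus $H$ has exactly $n-2$ chordless cycles, all triangles, and the systems defining $\operatorname{METP}(H)$ and $\operatorname{MET}(H)$ have the stated sizes. Applying Theorem 1 to $H$ and to $G$ gives

$$\operatorname{METP}(H)_G=\big(\operatorname{METP}(K_n)_H\big)_G=\operatorname{METP}(K_n)_G=\operatorname{METP}(G),$$

and the same equalities hold for the cones. ∎

## 4 Conclusions

The reduced formulations rest on two facts about signed walks. The triangle inequalities on $\mathcal T'$ propagate along the paths of $G$, and so imply the cycle inequalities. Conversely, the cycle inequalities leave a nonempty interval for each pair of nodes, and the points of these intervals nearest to $1/2$ satisfy all triangle inequalities together. The proof is also constructive: a point of $\operatorname{METP}(G)$ or $\operatorname{MET}(G)$ is lifted to $K_n$ by computing shortest walks of each sign.
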